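\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\newcommand{\sect}[1]{\setcounter{equation}{0}\section{#1}}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Limits of additivity for two-parameter deformed entropies:
A double-logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-parameter entropies of Kaniadakis, Lissia, and Scarfone are not
additive for independent subsystems, and it has been proposed that suitable
correlations restore additivity. We determine how far this is possible for $n$
classical subsystems with a given common marginal on $m\geq2$ occupied states.
The results cover all admissible parameters with $r<|\kappa|$, which include the
Abe entropy, the $\kappa$ entropy, and the Tsallis entropy with $0<q<1$. Within
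any fixed small tolerance, additivity can hold simultaneously on all groups of
subsystems above a certain size, and the smallest attainable size is
$\log_m\ln n+O(\ln\ln\ln n)$. The leading term does not depend on the
deformation parameters. The smallest possible worst-case violation of additivity
is given by the same expression times the entropy of one subsystem. In
particular, exact additivity on all groups is impossible for large $n$, whatever
the correlations. Under permutation symmetry both quantities grow linearly with
$n$.
\end{abstract}

\maketitle

\sect{Introduction}
\label{sec:intro}

Power-law distributions have motivated several deformations of the
Boltzmann-Gibbs-Shannon (BGS) entropy, among them those of Tsallis
\cite{Tsallis88}, Abe \cite{Abe}, and Kaniadakis \cite{Kaniadakis}. Kaniadakis,
Lissia, and Scarfone \cite{KLS} derived all three from a single consistency
condition on the maximum entropy principle. The result is the family
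\begin{equation}
S_{\kappa,r}(p)=-\sum_i p_i\,\ln_{\{\kappa,r\}}(p_i)\ ,\qquad
\ln_{\{\kappa,r\}}(x)=x^r\,\frac{x^\kappa-x^{-\kappa}}{2\kappa}\ ,
\label{entropy}
\end{equation}
which had been obtained by other routes in Refs.~\cite{Mittal,Sharma,Borges}. In
a region $\cal R$ of the parameters these entropies are positive, concave, and
Lesche stable.

Additivity for independent subsystems is lost. Section VII of Ref.~\cite{KLS}
proposes to recover it by composing the probabilities with a deformed product.
This product is associative. If the proposal could be iterated, it would give a
system of $n$ subsystems, or sites, with prescribed marginals and with
\begin{equation}
S(A)=\sum_{i\in A}S(i)\qquad\mbox{for every group $A$ of sites},
\label{additive}
\end{equation}
where $S(A)$ is the entropy of the marginal distribution on $A$. We shall see
that the deformed product almost never has the required marginals. The
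substantial question is whether any joint distribution satisfies
Eq.~(\ref{additive}), or comes close to it.

For the Tsallis entropy, Sato and Tsallis \cite{Sato} posed the question of
additivity on all marginals explicitly. Solutions for two and three binary sites,
and for the limiting index $q=0$, are given in Refs.~\cite{Tsallis04,Sato}.
Tsallis, Gell-Mann, and Sato \cite{TGS} extended them to a permutation-symmetric
family, which ceases to exist at a finite number of sites. Hanel, Thurner, and
Tsallis \cite{HTT} studied infinite symmetric models through the de Finetti
representation and found that their extensive entropy is the BGS one.

More is known under weaker requirements. A deformed entropy can be extensive for
the whole system \cite{TGS,HT,Ruseckas}, or for contiguous blocks of a quantum
chain \cite{Caruso}. Linden, Mosonyi, and Winter \cite{LMW} showed, by means of
rare configurations, that the classical R\'enyi entropies of order $0<q<1$ of all
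the marginals obey no homogeneous inequality other than positivity and
monotonicity. In their construction $n$ is fixed and the number of states per
site tends to infinity. In the thermodynamic limit the roles are reversed. For
that limit we know of no earlier bound valid for arbitrary correlations, and of
no construction that is nearly additive on all groups.

In the present paper we obtain both, and they agree to leading order. Let
$(\kappa,r)\in\cal R$ with $r<|\kappa|$. Fix a distribution $\pi$ on $m\geq2$
states, all of positive probability, and put $s=S_{\kappa,r}(\pi)>0$. Consider
all joint distributions $P$ of $n$ sites whose one-site marginals equal $\pi$.
The \emph{additivity defect} is
\begin{equation}
\Delta_n=\min_P\,\max_A\,\big|S(A)-s\,|A|\big|\ .
\label{defect}
\end{equation}
The \emph{additivity threshold} $k_n(\epsilon)$ is the smallest $k$ for which
some such $P$ satisfies
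\begin{equation}
\big|S(A)-s\,|A|\big|\leq\epsilon\qquad\mbox{for every group with $|A|\geq k$}.
\label{tolerance}
\end{equation}
Note that the tolerance is absolute and does not grow with the group. We prove
that, for fixed $0<\epsilon\leq1$ and $n\to\infty$,
\begin{eqnarray}
k_n(\epsilon)&=&\log_m\ln n+O(\ln\ln\ln n)\ ,\label{main1}\\
\Delta_n&=&s\,\log_m\ln n+O(\ln\ln\ln n)\ .\label{main2}
\end{eqnarray}
Thus no correlations restore Eq.~(\ref{additive}) in a large system, but the
failure can be confined to groups whose number of microstates is at most about
$\ln n$.

The plan is the following. Section~\ref{sec:composite} fixes the notation and
examines the deformed product. The lower bound is derived in
Sec.~\ref{sec:lower} and the matching distributions are constructed in
Sec.~\ref{sec:construction}. In Sec.~\ref{sec:threshold} we deduce
Eqs.~(\ref{main1}) and (\ref{main2}) and some consequences.
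Section~\ref{sec:symmetric} treats permutation-symmetric systems, and
Sec.~\ref{sec:conclusions} contains the conclusions.

\sect{Composite systems}
\label{sec:composite}

It is convenient to use the exponents
\begin{equation}
q=1+r-|\kappa|\ ,\qquad q'=1+r+|\kappa|\ .
\end{equation}
The region $\cal R$ of Ref.~\cite{KLS} is then $0<q\leq1\leq q'<2$. The edge
$q=1$ is easily settled. For $q'=1$ we have the BGS entropy, and independent
sites give $\Delta_n=0$. For $q'>1$ the entropy never exceeds $1/(2|\kappa|)$, so
that $\Delta_n\geq sn-1/(2|\kappa|)$. From now on we consider the rest of
$\cal R$, namely $r<|\kappa|$, or
\begin{equation}
0<q<1\leq q'<2\ .\label{range}
\end{equation}
The Tsallis entropy corresponds to $q'=1$, the Abe entropy to $qq'=1$, and the
$\kappa$ entropy to $q+q'=2$.

We label the states of a site by $\Zm$. A configuration is an element
$\omega\in\Zm^n$, a group is a nonempty set $A$ of sites, and a pattern on $A$ is
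an element $\alpha\in\Zm^A$. If $P_A$ is the marginal of $P$ on $A$, then
\begin{equation}
S(A)=\frac{Z(A)-Y(A)}{2|\kappa|}\ ,\qquad
Z(A)=\sum_\alpha P_A(\alpha)^q\ ,\qquad
Y(A)=\sum_\alpha P_A(\alpha)^{q'}\ .
\label{ZY}
\end{equation}
The letter $C$ denotes positive constants that may change from line to line. They
depend only on $\kappa$, $r$, $m$ and, in Sec.~\ref{sec:construction}, on $\pi$.
They never depend on the auxiliary constant $D$ used below.

\subsection{Elementary properties}

We shall use the following facts.

(a) One has $(x+y)^q\leq x^q+y^q$ for $x,y\geq0$. If $N$ nonnegative numbers have
sum $w$, the sum of their $q$th powers is at most $N^{1-q}w^q$.

(b) If $A\subset B$, then $0\leq S(A)\leq S(B)$. Indeed, $x^q-x^{q'}$ is
nonnegative and concave on $[0,1]$ and vanishes at $0$, hence it is subadditive.

(c) Since $Y(A)\leq1$ and $|\kappa|<1$, a bound $S(A)\leq K|A|$ with $K\geq1$
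implies $Z(A)\leq3K|A|$.

(d) Let $Z^*(A)$ be the part of the sum $Z(A)$ that comes from nonconstant
patterns. Then, for every $i\in A$,
\begin{equation}
S(A)\leq S(i)+\frac{3}{2|\kappa|}\,Z^*(A)\ .\label{star}
\end{equation}
To see this, let $\eta$ be the total probability of the nonconstant patterns, so
that $\eta\leq Z^*(A)$. The constant pattern $(a,\ldots,a)$ has probability at
most $P_i(a)$, and the $m$ differences add up to $\eta$. Hence
$Z(A)\leq Z(i)+Z^*(A)$. Since the slope of $x^{q'}$ on $[0,1]$ is at most $2$, we
also have $Y(A)\geq Y(i)-2\eta$. Equation~(\ref{star}) follows.

\subsection{The deformed product}

Write $\Lambda=\ln_{\{\kappa,r\}}$. The deformed product is defined by
$\Lambda(x\otimes y)=\Lambda(x)+\Lambda(y)$, and Ref.~\cite{KLS} assigns to two
distributions $p$ and $p'$ the joint table $p_{ij}=p_i\otimes p'_j$. Then
\begin{equation}
-\sum_{i,j}p_{ij}\,\Lambda(p_{ij})
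=-\sum_{i,j}p_{ij}\,\big[\Lambda(p_i)+\Lambda(p'_j)\big]\ ,
\end{equation}
which is the sum of the two entropies provided that the table has marginals $p$
and $p'$. For the $q$ product, Tsallis \cite{Tsallis04} already noted that a
correction is needed for normalization. Let us find exactly when the proviso
holds. We discard empty states and suppose that all $p_i$ and $p'_j$ lie in
$(0,1)$.

Direct expansion gives, for $x,y\in(0,1)$,
\begin{equation}
\Lambda(x)+\Lambda(y)-\Lambda(xy)
=\frac{(x^{q-1}-1)(y^{q-1}-1)}{2|\kappa|}\,\big[1-\chi(x)\chi(y)\big]\ ,\qquad
\chi(x)=\frac{1-x^{q'-1}}{x^{q-1}-1}\ .
\end{equation}
As $\Lambda$ is increasing, $x\otimes y-xy$ has the sign of $1-\chi(x)\chi(y)$.
If $q'=1$, then $\chi=0$. If $q'>1$, put $x=e^{-t}$ and observe that
$(1-e^{-(q'-1)t})/t$ decreases with $t$, while $(e^{(1-q)t}-1)/t$ increases. Thus
$\chi(x)$ increases strictly with $x$, towards the limit $(q'-1)/(1-q)$.

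For $r\leq0$ it follows that $\chi<1$, and the entries of the table always add up
to more than one. For $r>0$, suppose that the marginals are correct. Then every
row and column of the matrix $p_i\otimes p'_j-p_ip'_j$ adds up to zero. The row
of the smallest $p_i$ contains a nonpositive entry, so that
$\chi(p_{\min})\chi(p'_{\max})\geq1$. All entries in the column of $p'_{\max}$
are then nonpositive, and hence zero. This forces $p$ to be uniform, and by
symmetry $p'$ is uniform too. Therefore the table has the correct marginals only
if both distributions are uniform and the deformed product happens to equal the
ordinary one. Other correlations must be considered.

\sect{Lower bound for arbitrary correlations}
\label{sec:lower}

In this section we show that a linear upper bound on the entropies forces some
sites to be nearly copies of one another. The marginals need not be equal.

\medskip\noindent
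{\bf (A)} \emph{Assume Eq.~(\ref{range}). There is a constant
$C_1=C_1(\kappa,r,m)$ with the following property. Let $K\geq1$,
$0<\epsilon\leq1$, and let $k\geq2$ be an integer. Suppose that a distribution on
$\Zm^n$ satisfies $S(A)\leq K|A|$ for every group, and that}
\begin{equation}
\ln n\geq(kK/\epsilon)^{C_1}\,m^k\ .\label{condA}
\end{equation}
\emph{Then some group $A$ of $k$ sites has $S(A)\leq S(i)+\epsilon$ for every
$i\in A$.}
\medskip

The proof predicts a configuration from its nearest neighbor in a random sample,
and then counts how many different behaviors the sites can show on that sample.
It adapts ideas from spanning trees of low crossing number \cite{Chazelle},
packing bounds for set systems \cite{Haussler}, and the estimation of unseen
probability mass \cite{Good}. The entropy bound takes the place of a bound on the
number of patterns.

\subsection{Nearest neighbors}

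Let the distance between two configurations be the fraction of sites at which
they differ. Draw $\omega^0,\omega^1,\ldots,\omega^L$ independently from $P$, and
let $\rho_L$ be the distance from $\omega^0$ to the nearest of the other $L$
samples. With $\ell=1+\ln(2L)$, we claim that
\begin{equation}
\av{\rho_L}\leq6K\ell^2L^{q-1}\ .\label{nearest}
\end{equation}

Choose $t$ sites independently and uniformly, and call $A$ the resulting group,
so that $|A|\leq t$. Let $E$ be the event that the pattern of $\omega^0$ on $A$
differs from the patterns of all the other samples. We have
$(1-p)^L\leq\min\{1,1/(Lp)\}\leq(Lp)^{q-1}$ for $0<p\leq1$. Property (c) then
gives, for every $A$,
\begin{equation}
\Pr(E\,|\,A)=\sum_\alpha P_A(\alpha)\,[1-P_A(\alpha)]^L
\leq L^{q-1}Z(A)\leq3KtL^{q-1}\ .\label{missing}
\end{equation}
Now fix $0<y\leq1$ and take $t=\lceil\ln(2L)/y\rceil\leq\ell/y$. Conditionally on
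samples with $\rho_L\geq y$, the event $E$ fails with probability at most
$L(1-y)^t\leq1/2$. Consequently
\begin{equation}
\Pr(\rho_L\geq y)\leq2\Pr(E)\leq\frac{6K\ell L^{q-1}}{y}\ .
\end{equation}
We integrate this bound over $1/L\leq y\leq1$ and use the bound $1$ for smaller
$y$. The result is $\av{\rho_L}\leq1/L+6K\ell L^{q-1}\ln L$, which implies
Eq.~(\ref{nearest}).

\subsection{Aligned groups}

Give each sample $\omega^j$, $2\leq j\leq L$, a parent, namely the nearest of
$\omega^1,\ldots,\omega^{j-1}$. Ties are always resolved in favor of the smallest
index. For each site $i$ we define two functions of $\omega^1,\ldots,\omega^L$.
The first, $\mu_i$, is the number of samples that differ from their parent at
site $i$. The second, $\eta_i$, is the probability that a new configuration drawn
from $P$ differs at site $i$ from the sample nearest to it.

Averaged over the samples and over a uniform site $i$, the quantity $\eta_i$
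equals $\av{\rho_L}$, while $\mu_i$ equals
$\sum_{j=1}^{L-1}\av{\rho_j}\leq6K\ell^2L^q/q$. Call a site regular if
\begin{equation}
\mu_i\leq M\equiv\frac{24}{q}\,K\ell^2L^q\qquad\mbox{and}\qquad
\eta_i\leq24K\ell^2L^{q-1}\ .
\end{equation}
By the Markov inequality each condition fails with probability at most $1/4$. We
can therefore fix the samples so that at least $n/2$ sites are regular. This also
fixes the parents.

The column $(\omega^1_i,\ldots,\omega^L_i)$ of a site is determined by the pair
$(1,\omega^1_i)$ together with the $\mu_i$ pairs $(j,\omega^j_i)$ at which a
sample differs from its parent. For a regular site we pad this list to length
$\lfloor M\rfloor+1$ by repeating its first pair. Hence the regular sites have at
most $(mL)^{M+1}$ different columns. If
\begin{equation}
n\geq2k\,(mL)^{M+1}\ ,\label{pigeon}
\end{equation}
there is a group $A$ of $k$ regular sites with the same column.

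Every sample is constant on $A$. A new configuration can thus be nonconstant on
$A$ only if it differs from its nearest sample at some site of $A$. The
nonconstant patterns on $A$ therefore have total probability
\begin{equation}
\eta\leq\sum_{i\in A}\eta_i\leq24\,kK\ell^2L^{q-1}\ .\label{aligned}
\end{equation}

\subsection{Choice of the sample size}

Put $x=kK/\epsilon\geq2$ and $L=\lceil(x^Dm^k)^{1/q}\rceil$, where $D\geq1$ is a
constant to be fixed. Then $x^Dm^k\leq L^q\leq2x^Dm^k$ and $\ell\leq CDx$. There
are at most $m^k$ patterns on $A$, so that property (a) and Eq.~(\ref{aligned})
yield
\begin{equation}
Z^*(A)\leq m^{k(1-q)}\eta^q
\leq\big(24\,kK\ell^2\big)^q\left(\frac{m^k}{L^q}\right)^{1-q}
\leq CD^2x^{3-D(1-q)}\ .\label{small}
\end{equation}
Moreover,
\begin{equation}
\ln\big[2k\,(mL)^{M+1}\big]\leq CK\ell^3L^q\leq CD^3x^{D+4}m^k\ .\label{count}
\end{equation}
Choose $D$ so large that, for all $x\geq2$, the right-hand side of
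Eq.~(\ref{small}) is at most $2|\kappa|/(3x)$ and that of Eq.~(\ref{count}) is at
most $x^{2D}m^k$. With $C_1=2D$, the hypothesis (\ref{condA}) implies
Eq.~(\ref{pigeon}). Equation~(\ref{star}) then gives
$S(A)\leq S(i)+1/x\leq S(i)+\epsilon$, which proves (A).

\sect{Construction of nearly additive distributions}
\label{sec:construction}

We now show that the factor $m^k$ in Eq.~(\ref{condA}) is the right one.

\medskip\noindent
{\bf (B)} \emph{Assume Eq.~(\ref{range}), and let $\pi$ be a strictly positive
distribution on $m\geq2$ states, with entropy $s$. There is a constant
$C_2=C_2(\kappa,r,\pi)$ with the following property. Let $n\geq3$, $k\geq2$, and
$0<\epsilon\leq1$ satisfy}
\begin{equation}
\ln n\leq(k/\epsilon)^{-C_2}\,m^k\ .\label{condB}
\end{equation}
\emph{Then there is a distribution on $\Zm^n$, with all one-site marginals
exactly equal to $\pi$, such that $\big|S(A)-s|A|\big|\leq\epsilon$ for every
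group with $|A|\geq k$.}
\medskip

As in Ref.~\cite{LMW}, the entropy will be carried by rare configurations. We
choose them at random and give the $j$th one a weight proportional to $j^{-1/q}$.
Roughly speaking, a group with $W$ patterns resolves the first $W$ of them, and
these contribute $\sum_{j\leq W}1/j\simeq\ln W$ to the sum $Z$. A power-law
entropy thus reproduces the Boltzmann logarithm, which is additive. That a number
of random configurations proportional to $\ln n$ can serve all groups of a given
size is familiar from $k$-independent families and small sample spaces
\cite{Kleitman,Naor}. Here all sizes must be controlled at once, and with a small
absolute error.

\subsection{An occupancy formula}

Throw summable weights $u_1,u_2,\ldots$ independently and uniformly into $W\geq2$
boxes. Let $V_\beta$ be the total weight in box $\beta$, and set
\begin{equation}
F=\sum_\beta V_\beta^{\,q}\ .\label{F}
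\end{equation}
Let $f(W)$ be the mean of $F$ for the weights $u_j=j^{-1/q}$. We claim that there
is a constant $\gamma$, depending only on $q$, such that
\begin{equation}
|f(W)-\ln W-\gamma|\leq\frac{2}{\sqrt W}\ .\label{occupancy}
\end{equation}

We start from the standard representation
\begin{equation}
V^q=\frac{q}{\Gamma(1-q)}\int_0^\infty\big(1-e^{-\lambda V}\big)\,
\frac{d\lambda}{\lambda^{1+q}}\ .\label{power}
\end{equation}
Introducing $z=\Gamma(1-q)\lambda^q$ and $h_j=1-\exp(-\lambda j^{-1/q})$, we find
\begin{equation}
f(W)=\int_0^\infty G\,\frac{dz}{z^2}\ ,\qquad
G=W\Big[1-\prod_{j\geq1}\Big(1-\frac{h_j}{W}\Big)\Big]\ .
\end{equation}
The function $1-\exp(-\lambda y^{-1/q})$ decreases with $y$ and is at most $1$.
By Eq.~(\ref{power}) its integral over $y>0$ equals $z$. Hence $H=\sum_jh_j$
satisfies
\begin{equation}
z-1\leq H\leq z\ .\label{H}
\end{equation}
In addition $H\leq\lambda\sum_jj^{-1/q}=O(z^{1/q})$.

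Define $G_0=W(1-e^{-z/W})$ and write $G=(G_0+H-z)+R$, that is,
$R=(z-G_0)-(H-G)$. The first two inclusion-exclusion bounds give
$0\leq H-G\leq H^2/(2W)$. Also $0\leq z-G_0\leq z^2/(2W)$, so that
$|R|\leq z^2/(2W)$. For $z\geq1$ we have a second estimate,
\begin{equation}
e^{-z/(W-1)}\leq\Big(1-\frac1W\Big)^{H}
\leq\prod_{j\geq1}\Big(1-\frac{h_j}{W}\Big)\leq e^{-(z-1)/W}\ .
\end{equation}
The last term exceeds $e^{-z/W}$ by at most $1/W$. The first falls short of it by
at most $(z/W)\,e^{-z/W}/(W-1)\leq1/W$. Thus $|G-G_0|\leq1$, and
Eq.~(\ref{H}) gives $|R|\leq2$. Using the first estimate for $z\leq2\sqrt W$ and
the second for larger $z$, we obtain $\int_0^\infty|R|\,dz/z^2\leq2/\sqrt W$.

There remains $I(W)=\int_0^\infty(G_0+H-z)\,dz/z^2$. This integral converges for
all $W\geq1$, because the numerator is bounded and is $O(z^2+z^{1/q})$ at the
origin. With $\phi(z)=(1-e^{-z})/z$, the Frullani integral gives
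\begin{equation}
I(W)-I(1)=\int_0^\infty\big[\phi(z/W)-\phi(z)\big]\,\frac{dz}{z}=\ln W\ .
\end{equation}
This proves Eq.~(\ref{occupancy}) with $\gamma=I(1)$.

\subsection{The joint distribution}

A few large weights would make $F$ fluctuate too much from one group to another.
We therefore flatten the first $J$ weights, and adjust them so as to cancel
$\gamma$. With $\sigma=2|\kappa|s/(m\ln m)$, let
\begin{equation}
u_j^q=b\equiv\frac{\sigma}{J}\Big(\sum_{i=1}^J\frac1i-\gamma\Big)
\quad\mbox{for } j\leq J\ ,\qquad
u_j^q=\frac{\sigma}{j}\quad\mbox{for } j>J\ ,\label{weights}
\end{equation}
and put $U=\sum_ju_j$. For $J$ larger than a constant we have
\begin{equation}
\frac{\sigma}{J}\leq b\leq\frac{C\ln J}{J}\ ,\qquad
U^q\leq CJ^{q-1}\ln J\leq CJ^{-(1-q)/2}\ ,\qquad U\leq\min_a\pi_a\ .
\label{sizes}
\end{equation}

Choose $\omega^1,\omega^2,\ldots$ independently and uniformly in $\Zm^n$. Let
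${\bf1}=(1,\ldots,1)$, let $\delta_\omega$ be the unit mass at $\omega$, and
define
\begin{equation}
P=\sum_{a\in\Zm}\Big[(\pi_a-U)\,\delta_{a{\bf1}}
+\sum_{j\geq1}u_j\,\delta_{\omega^j+a{\bf1}}\Big]\ .\label{joint}
\end{equation}
At each site the $m$ shifts of $\omega^j$ take every value once. Therefore $P$ is
a probability distribution with one-site marginals $\pi$, for every choice of the
$\omega^j$.

Consider a group $A$ of $t\geq2$ sites. Under the shifts by $a{\bf1}$ its
patterns fall into $W=m^{t-1}$ classes of $m$ patterns each. We regard the
classes as boxes and place $u_j$ in the class of the pattern of $\omega^j$. These
placements are independent and uniform. Call $0$ the class of the constant
patterns. A pattern in a class $\beta\neq0$ has probability $V_\beta$, and the
constant pattern $a$ has probability $\pi_a-U+V_0$, where $0\leq V_0\leq U$. It
follows that
\begin{equation}
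\Big|Z(A)-mF-\sum_a\pi_a^q\Big|\leq2mU^q\ ,\qquad
\Big|Y(A)-\sum_a\pi_a^{q'}\Big|\leq2mU\ .
\end{equation}
The value of $\sigma$ was chosen so that $m\sigma\ln W=2|\kappa|\,s\,(t-1)$.
Equation~(\ref{ZY}) now gives
\begin{equation}
|S(A)-st|\leq C\,\big(U^q+|F-\sigma\ln W|\big)\ .\label{reduction}
\end{equation}

\subsection{Mean and fluctuations}

Suppose that $W\geq J$. By property (a), any placement of any subset of the
weights satisfies
\begin{equation}
F\leq\sum_{j\leq W}u_j^q+W^{1-q}\Big(\sum_{j>W}u_j\Big)^q
\leq\Phi\equiv C\ln W\ .\label{Phi}
\end{equation}
We fix the constant in $\Phi$ so that this holds both for the weights
(\ref{weights}) and for the unflattened weights $(\sigma/j)^{1/q}$.

Let $F^{(j)}$ be the value of $F$ when $u_j$ is removed, and let $V$ be the total
of the other weights in its box. Then
\begin{equation}
F=F^{(j)}+u_j^q-\zeta_j\ ,\qquad
\zeta_j=u_j^q+V^q-(u_j+V)^q\ ,\qquad
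0\leq\zeta_j\leq\min\{u_j^q,V^q\}\ .\label{loss}
\end{equation}
If all other placements are fixed, the average of $\zeta_j$ over the box of $u_j$
is at most $F^{(j)}/W\leq\Phi/W$. The same is true when only a subset of the
weights is present.

Remove the first $J$ weights one at a time. By Eq.~(\ref{loss}) this lowers
$\av F$ by $\sum_{j\leq J}u_j^q$ minus a quantity in $[0,J\Phi/W]$. The same
statement holds for the unflattened weights, whose mean is $\sigma f(W)$. The
remaining weights are identical in the two cases, and $\sum_{j\leq J}u_j^q$ is
smaller by $\sigma\gamma$ in the flattened case. Equation~(\ref{occupancy})
therefore gives, for the weights (\ref{weights}),
\begin{equation}
|\av F-\sigma\ln W|\leq\frac{2\sigma}{\sqrt W}+\frac{J\Phi}{W}\ .\label{mean}
\end{equation}

To bound the fluctuations, let $\av{\cdot}_j$ be the mean conditioned on the
first $j$ placements. Since $F$ is bounded, $F-\av F$ is the sum of the
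martingale differences $\xi_j=\av F_j-\av F_{j-1}$. The quantity $F^{(j)}$ does
not depend on the $j$th placement, so that
$\xi_j=\av{\zeta_j}_{j-1}-\av{\zeta_j}_j$. Consequently
\begin{equation}
|\xi_j|\leq u_j^q\leq b\ ,\qquad
\av{\xi_j^2}_{j-1}\leq\av{\zeta_j^2}_{j-1}
\leq u_j^q\,\min\Big\{u_j^q,\frac{\Phi}{W}\Big\}\ .
\end{equation}
Summing separately over $j\leq W$ and $j>W$, we see that these variance bounds
add up to at most $v=(\Phi^2+\sigma^2)/W$.

We now apply the Bennett-Freedman argument \cite{Freedman}. For $\lambda>0$ and
$|\xi|\leq b$ one has $e^{\lambda\xi}\leq1+\lambda\xi+\xi^2e^{\lambda b}/b^2$.
Successive conditioning gives
$\av{e^{\pm\lambda(F-\av F)}}\leq\exp(ve^{\lambda b}/b^2)$. The Markov inequality
with $e^{\lambda b}=by/v$ then yields
\begin{equation}
\Pr\big(|F-\av F|\geq y\big)\leq2\left(\frac{ev}{by}\right)^{y/b}
\label{tail}
\end{equation}
for $y>v/b$. For $0<y\leq v/b$ the bound is trivial.

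\subsection{Simultaneous control of all groups}

Put $x=k/\epsilon\geq2$, and let $C_2=3D$. We choose
\begin{equation}
J=\lceil x^D\ln n\rceil\ ,\qquad y=x^{-D/2}\ .
\end{equation}
Each inequality below holds for all $x\geq2$ once the constant $D$ is large
enough. In particular $J\geq2^D$, so that Eq.~(\ref{sizes}) applies.

Let $A$ have $t=k+g$ sites, with $g\geq0$, and note that $t\leq x(1+g)$. The
hypothesis (\ref{condB}) gives
\begin{equation}
\frac JW\leq2m\,x^{-2D}\,2^{-g}\leq1\ .\label{JW}
\end{equation}
The case $g=0$ shows that $\ln J\leq Ck$, whence $b\leq Cx/J$. We also have
$\Phi\leq Cx(1+g)$ and $b\geq\sigma/J$. Therefore
\begin{equation}
\frac{ev}{by}\leq Cx^{2+D/2}(1+g)^2\,\frac JW
\leq Cx^{2-3D/2}\,2^{-g/2}\leq2^{-(1+g)/2}\leq2^{-t/(2x)}\ ,\qquad
\frac yb\geq\frac{x^{D/2-1}\ln n}{C}\ .
\end{equation}
Thus the probability in Eq.~(\ref{tail}) is at most $2n^{-3t}$. There are at most
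$n^t$ groups of $t$ sites, and $\sum_{t\geq2}2n^{-2t}<1$. We can hence fix the
configurations $\omega^j$ so that $|F-\av F|<y$ for all groups of at least $k$
sites.

By Eqs.~(\ref{mean}) and (\ref{JW}), and since $W\geq J\geq x^D$, we have
$|\av F-\sigma\ln W|\leq C(x^{-D/2}+x^{1-2D})$. Inserting these bounds and
Eq.~(\ref{sizes}) in Eq.~(\ref{reduction}), we arrive at
\begin{equation}
\big|S(A)-s\,|A|\big|\leq Cx^{-D(1-q)/2}\leq\frac1x\leq\epsilon\ ,
\end{equation}
which proves (B).

\sect{Additivity threshold}
\label{sec:threshold}

We can now derive Eqs.~(\ref{main1}) and (\ref{main2}). Fix $0<\epsilon\leq1$ and
a constant $D$ with $D\ln m>\max\{2C_1,C_2\}$. For large $n$ let
\begin{equation}
\nu=\log_m\ln n\ ,\qquad k_\pm=\lceil\nu\pm D\ln\nu\rceil\ .
\end{equation}
Then $2\leq k_\pm\leq2\nu$, and
\begin{equation}
m^{k_+}\geq\nu^{D\ln m}\,\ln n\ ,\qquad
m^{k_-}\leq m\,\nu^{-D\ln m}\,\ln n\ .\label{kpm}
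\end{equation}

The first inequality implies Eq.~(\ref{condB}) for $k=k_+$ and large $n$. Hence
$k_n(\epsilon)\leq k_+$. Take any distribution that satisfies
Eq.~(\ref{tolerance}) with $k\leq k_+$. Every group of fewer than $k_+$ sites is
contained in one of $k_+$ sites, so that its entropy lies between $0$ and
$sk_++1$ by property (b). Thus
\begin{equation}
\big|S(A)-s\,|A|\big|\leq sk_++1\qquad\mbox{for every group},\label{all}
\end{equation}
and in particular $\Delta_n\leq sk_++1$.

Conversely, let $P$ attain either $k_n(\epsilon)$ or $\Delta_n$. In both cases it
satisfies Eq.~(\ref{all}), and therefore $S(A)\leq K|A|$ with
$K=sk_++s+1=O(\nu)$. For large $n$ the second inequality in Eq.~(\ref{kpm})
implies Eq.~(\ref{condA}), with $k=k_-$ and tolerance $1$. By (A) some group of
$k_-$ sites has entropy at most $s+1$. It violates additivity by at least
$s(k_--1)-1$, which exceeds $\epsilon$ for large $n$. We conclude that
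\begin{equation}
k_-<k_n(\epsilon)\leq k_+\ ,\qquad s(k_--1)-1\leq\Delta_n\leq sk_++1\ .
\end{equation}
These are Eqs.~(\ref{main1}) and (\ref{main2}).

The tolerance can also shrink with $n$. For instance, (B) gives a distribution
whose error is at most $1/n$ on every group of at least $C\ln n$ sites, with $C$
depending on $\kappa$, $r$, and $\pi$.

\subsection{Exact additivity and uniform extensivity}

Two consequences of (A) do not require equal marginals.

First, suppose that $m$-state sites with $0<s_0\leq S(i)\leq K$, where $K\geq1$,
satisfy Eq.~(\ref{additive}) exactly. Take $k=2$ and
$\epsilon=\min\{1,s_0/2\}$. No pair of sites can satisfy the conclusion of (A),
and so
\begin{equation}
\ln n<m^2\,(2K/\epsilon)^{C_1}\ .
\end{equation}
The existence of a maximal size, observed in Ref.~\cite{TGS} for one family of
binary models, is thus a property of all joint distributions. For $0<q<1$, a
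fixed number of states, and one-site entropies bounded away from zero, the
question of Ref.~\cite{Sato} has a negative answer for all large $n$.

Second, no infinite system of $m$-state sites satisfies $c|A|\leq S(A)\leq K|A|$
for all finite groups, with constants $c>0$ and $K\geq1$. Indeed, (A) would
provide groups of every size with entropy at most $K+1$.

\subsection{Rare configurations and Lesche stability}

For large $J$ the distribution (\ref{joint}) gives almost all its weight to
constant configurations. On suitable groups this feature cannot be avoided. Let
$P$ be any distribution with marginals $\pi$ that satisfies Eq.~(\ref{all}), so
that $K=O(\nu)$. Take $L=\lceil\ln n\rceil$ and
$k=\lceil(\ln n)^{(1-q)/2}\rceil$. Then Eq.~(\ref{pigeon}) holds for large $n$,
and Eq.~(\ref{aligned}) gives a group of $k$ sites with $\eta\to0$.

The entropy of this group is asymptotic to $sk$, which diverges. Nevertheless its
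distribution is at distance $2\eta$, in the norm $\|\cdot\|_1$, from the aligned
distribution $\sum_a\pi_a\delta_{a{\bf1}}$, whose entropy is $s$. This is
compatible with the Lesche stability proved in Ref.~\cite{KLS}. There the entropy
differences are measured in units of the maximal entropy, which grows
exponentially with $k$.

\sect{Symmetric systems}
\label{sec:symmetric}

The binary models of Refs.~\cite{TGS,HTT} are invariant under permutations of the
sites, whereas the distribution (\ref{joint}) in general is not. In this section
we show that the symmetry has to be abandoned. The bound below is a finite-size
counterpart of the de Finetti argument of Ref.~\cite{HTT}, and it does not assume
that the system extends to an infinite one.

\medskip\noindent
{\bf (C)} \emph{Assume Eq.~(\ref{range}). Let $P$ be a permutation-invariant
distribution on $\Zm^n$ whose total entropy is at most $Kn$, with $K\geq1$. Then
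every group $A$ of $k$ sites satisfies}
\begin{equation}
S(A)\leq S(i)+CKk\left(\frac kn+\frac{1}{n^q}\right)\ ,\qquad i\in A\ .
\label{symmetric}
\end{equation}

By property (b) we may suppose that $k/n$ is smaller than any given constant. By
Eq.~(\ref{star}) it suffices to bound $Z^*(A)$. Write
$P=\sum_\tau w_\tau P^\tau$, where $P^\tau$ is uniform on a permutation orbit
$\tau$ of $N_\tau$ configurations. Let $Z^*_\tau$ be the value of $Z^*(A)$ for
$P^\tau$. Properties (a) and (c) give
\begin{equation}
Z^*(A)\leq\sum_\tau w_\tau^qZ^*_\tau\ ,\qquad
\sum_\tau w_\tau^qN_\tau^{1-q}\leq3Kn\ .\label{orbits}
\end{equation}
For each orbit fix a most frequent state, and call a site excited if it is in
another state. If there are $j$ excited sites, then $N_\tau\geq\binom nj$ and
$n-j\geq n/m$. Orbits with $j=0$ do not contribute. With
$h=\lceil2/(1-q)\rceil$, we distinguish two cases.

(i) $1\leq j\leq h$. The number of such orbits is bounded by a constant. A
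nonconstant pattern of positive probability has $l$ excited sites, with
$1\leq l\leq j$. There are at most $(mk)^l$ such patterns, each of probability at
most $(h/n)^l$ under $P^\tau$. Their contribution to $w_\tau^qZ^*_\tau$ is thus
at most $Cw_\tau^qk^ln^{-lq}$. For $l=1$ we use $w_\tau\leq1$ and obtain
$Ckn^{-q}$. For $l\geq2$ we use $N_\tau\geq(n/j)^j\geq n^l/C$. Then
Eq.~(\ref{orbits}) gives $w_\tau^q\leq CKn^{1-l(1-q)}$, and the contribution is
at most $CKn(k/n)^l\leq CKk^2/n$.

(ii) $j>h$. Put $j'=\min\{j,k+h\}$, so that $j'\geq h$. A pattern of positive
probability has at most $j'$ excited sites. The number $M_\tau$ of these patterns
obeys
\begin{equation}
M_\tau\leq\sum_{l\leq j'}\binom{mk}{l}\leq\binom{mk+j'}{j'}
\leq\left[\frac{e\,(mk+j')}{j'}\right]^{j'}\ .
\end{equation}
For small $k/n$ we have $k+h\leq n/m$, and hence $j'\leq j\leq n-j'$. It follows
that $N_\tau\geq\binom{n}{j'}\geq(n/j')^{j'}$, and
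$M_\tau/N_\tau\leq(Ck/n)^{j'}\leq(Ck/n)^h$. Property (a) and $h(1-q)\geq2$ now
give
\begin{equation}
Z^*_\tau\leq M_\tau^{1-q}\leq C\,(k/n)^2N_\tau^{1-q}\ .
\end{equation}
By Eq.~(\ref{orbits}), all these orbits together contribute at most $CKk^2/n$.
This proves (C).

Consider now a symmetric distribution with marginals $\pi$. Either the whole
system violates additivity by more than $n$, or (C) applies with $K=s+1$. In the
second case take $k=\lceil cn\rceil$, with a small constant $c>0$. For large $n$
Eq.~(\ref{symmetric}) gives $S(A)\leq s+sk/2$. Therefore, among symmetric
distributions, the defect and the threshold are both at least a positive constant
times $n$. Both are trivially $O(n)$.

\sect{Conclusions}
\label{sec:conclusions}

We have determined to leading order how far classical correlations can restore
the additivity of the entropies (\ref{entropy}), for $(\kappa,r)\in\cal R$ with
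$r<|\kappa|$. For $n$ sites with a common marginal on $m$ occupied states, the
smallest size from which additivity can hold on all groups, within a fixed
tolerance, is
\begin{equation}
k_n(\epsilon)=\log_m\ln n+O(\ln\ln\ln n)\ .
\end{equation}
The leading term is the same for the Abe entropy, the $\kappa$ entropy, and the
Tsallis entropy with $0<q<1$. It is attained by a power-law mixture of random
configurations. The deformed product does not provide such distributions, and
permutation-symmetric models have a threshold of order $n$.

The lower bound uses all groups of sites, and it does not exclude additivity on a
restricted family such as the contiguous blocks of a chain. The construction
treats equal marginals and gives additivity with a small error. We have not
decided whether exact additivity is possible on all groups above a comparable
size, nor have we determined the term of order $\ln\ln\ln n$.

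\begin{thebibliography}{99}

\bibitem{Tsallis88} C. Tsallis, J. Stat. Phys. {\bf 52}, 479 (1988).

\bibitem{Abe} S. Abe, Phys. Lett. A {\bf 224}, 326 (1997).

\bibitem{Kaniadakis} G. Kaniadakis, Phys. Rev. E {\bf 66}, 056125 (2002).

\bibitem{KLS} G. Kaniadakis, M. Lissia, and A. M. Scarfone, Phys. Rev. E
{\bf 71}, 046128 (2005); arXiv:cond-mat/0409683.

\bibitem{Mittal} D. P. Mittal, Metrika {\bf 22}, 35 (1975).

\bibitem{Sharma} B. D. Sharma and I. J. Taneja, Metrika {\bf 22}, 205 (1975).

\bibitem{Borges} E. P. Borges and I. Roditi, Phys. Lett. A {\bf 246}, 399 (1998).

\bibitem{Sato} Y. Sato and C. Tsallis, \emph{On the extensivity of the entropy
$S_q$ for $N\leq3$ specially correlated binary subsystems},
arXiv:cond-mat/0411073.

\bibitem{Tsallis04} C. Tsallis, \emph{Is the entropy $S_q$ extensive or
nonextensive?}, arXiv:cond-mat/0409631.

\bibitem{TGS} C. Tsallis, M. Gell-Mann, and Y. Sato, Proc. Natl. Acad. Sci. USA
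{\bf 102}, 15377 (2005); arXiv:cond-mat/0502274.

\bibitem{HTT} R. Hanel, S. Thurner, and C. Tsallis, Eur. Phys. J. B {\bf 72}, 263
(2009); arXiv:0908.4438.

\bibitem{HT} R. Hanel and S. Thurner, EPL {\bf 96}, 50003 (2011).

\bibitem{Ruseckas} J. Ruseckas, \emph{Probabilistic model of $N$ correlated
binary random variables and non-extensive statistical mechanics},
arXiv:1408.0088.

\bibitem{Caruso} F. Caruso and C. Tsallis, Phys. Rev. E {\bf 78}, 021102 (2008).

\bibitem{LMW} N. Linden, M. Mosonyi, and A. Winter, Proc. R. Soc. A {\bf 469},
20120737 (2013); arXiv:1212.0248.

\bibitem{Chazelle} B. Chazelle and E. Welzl, Discrete Comput. Geom. {\bf 4}, 467
(1989).

\bibitem{Haussler} D. Haussler, J. Combin. Theory Ser. A {\bf 69}, 217 (1995).

\bibitem{Good} I. J. Good, Biometrika {\bf 40}, 237 (1953).

\bibitem{Kleitman} D. J. Kleitman and J. Spencer, Discrete Math. {\bf 6}, 255
(1973).

\bibitem{Naor} J. Naor and M. Naor, SIAM J. Comput. {\bf 22}, 838 (1993).

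\bibitem{Freedman} D. A. Freedman, Ann. Probab. {\bf 3}, 100 (1975).

\end{thebibliography}

\end{document}
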